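\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\val}[1]{\langle #1\rangle}

\begin{document}
\title{Equivalences Between Network Codes With Propagating Link Errors and Error-Free Unicast Index Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim and No proved that a network code whose nodes correct errors on their own incoming links is equivalent to an index code with side information errors. In this paper, errors may propagate through the network, and the equivalent index coding instance has no errors at all. We consider zero-error decoding and general, possibly nonlinear, codes. First, for an acyclic network whose admissible sets of error locations are described by monotone circuits, an equivalent conventional unicast index coding instance is constructed in polynomial time. One side information graph serves all alphabet sizes, and codes are converted in both directions. Next, for an index coding instance with side information errors and any prescribed codelength, an equivalent error-free multiple-unicast network is obtained, with no restriction on its encoding functions. Finally, we show that no polynomial-time reduction to error-free index coding preserves binary scalar linear solvability unless $\mathrm{NP}=\mathrm{coNP}$.
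\end{abstract}

\section{Introduction}

Network coding \cite{ACLY} lets the internal nodes of a network compute on the symbols they receive. One corrupted symbol can then affect many downstream links. Yeung and Cai \cite{YC} developed network error correction for this situation and solved the single-source multicast case with equal link capacities and a bound on the total number of errors. Much less is known for unequal capacities \cite{KHEA}, adversarial nodes \cite{KTT}, or adversaries restricted to some of the links \cite{HKKR}.

Index coding \cite{BK,BBJK} concerns one sender that broadcasts to receivers with side information. In its basic unicast form, each message has one receiver and the instance is a directed graph. Kim and No \cite{KN1} introduced a variant in which some side information symbols are wrong, called an index code with side information errors (ICSIE).

Error-free network coding reduces to index coding. This was proved for linear codes by El Rouayheb, Sprintson, and Georghiades \cite{ESG} and for general codes by Effros, El Rouayheb, and Langberg \cite{EEL}. A secure version appears in \cite{OKVY}. The work closest to ours is that of Kim and No \cite{KN2}. Their Theorem~2 associates with a network an index coding instance that has an ICSIE of length $|E|$ exactly when the network has a network code with link errors (NCLE). In their model each encoding function corrects the errors among its own inputs, so errors do not propagate, and they reappear in the index coding instance as side information errors. Their reverse construction \cite[Corollary~1]{KN2} treats one particular codelength and requires a functional relation between certain pairs of links.

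For propagating errors, Huang, Ho, Langberg, and Kliewer \cite{HHLK} reduced error-free multiple-unicast network coding to network error correction. We are not aware of a published reduction in the opposite direction. The difficulty is that all error patterns must be handled by the same encoding functions, whereas separate error-free copies of a network are free to use different functions.

In this paper, we give such a reduction for zero-error decoding with general codes on acyclic networks. Theorem~\ref{thm:main} and Corollary~\ref{cor:common} strengthen \cite[Theorem~2]{KN2} in three respects.
\begin{enumerate}
\item Errors may propagate, and their admissible locations may be specified by arbitrary monotone circuits. This includes the model of \cite{KN2}, the model of \cite{YC}, and adversarial nodes.
\item The equivalent index coding instance is error-free and unicast. It is still built in polynomial time, even when there are exponentially many admissible error sets.
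\item Messages and links may have arbitrary finite alphabets, and the side information graph does not depend on their sizes. If all sizes equal $q$, the index code also uses an alphabet of size $q$.
\end{enumerate}
Theorem~\ref{thm:index} gives the equivalence for a given ICSIE instance at every codelength, with no condition on links. Unlike the conversion in \cite{KN2}, ours does not preserve linearity. Proposition~\ref{prop:linear} shows that this is unavoidable unless $\mathrm{NP}=\mathrm{coNP}$.

The main new ingredient is Lemma~\ref{lem:zero}. It gives one finite list of functional dependencies that, over every alphabet, forces a variable to hide its input at some value of a control symbol. Li \cite{Li1} built a related gate, the tristate buffer, using messages and links of prescribed sizes. Other ingredients have earlier sources. Extracting an abelian group from functional dependencies is an established technique \cite{Matus,DFZ,Li2}, and the use of two incompatible characteristics comes from Dougherty, Freiling, and Zeger \cite{DFZ}. Our use of monotone circuits resembles conditional disclosure of secrets \cite{GIKM}. The last step combines the code conversion of \cite{EEL}, a variant of the unicast construction of \cite{DZ}, and the correspondence between networks and digraphs in \cite{Riis}.

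Section~\ref{sec:pre} contains the models and two preparatory lemmas. The equivalences are proved in Section~\ref{sec:equ}. Linear codes are discussed in Section~\ref{sec:lin}, and Section~\ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}

\subsection{Notations}

\begin{enumerate}
\item An alphabet of size $q$ is identified with $\Z_q=\{0,\ldots,q-1\}$. Codes are arbitrary functions, so $q$ need not be a prime power. Blocks of $k$ symbols correspond to size $q^k$.
\item $X_D$ is the part of a vector $X$ indexed by $D$, and $\supp(X)$ is the set of its nonzero positions.
\item A monotone circuit is either the constant $1$ or a circuit of two-input AND and OR gates.
\end{enumerate}

\subsection{Network Codes With Link Errors}

A network structure $\mathbb{G}$ is a directed acyclic graph with link set $E$, where parallel links are allowed. Source nodes have no incoming links and hold messages from a set $S$. Each terminal $t\in T$ has no outgoing links, has incoming links $\In(t)$, and demands $\mathcal{F}(t)\subseteq S$. For a link $e$, let $\In(e)$ be the set of links entering its tail, or the set of messages held there if the tail is a source node. The network is \emph{multiple-unicast} if every message has its own source node and its own single terminal.

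Let $L=S\cup E$ be the set of error locations, and give each $\ell\in L$ an alphabet size $q_\ell\ge2$. Encoding functions $F_e$, a message vector $X_S$, and an error vector $\varepsilon\in\prod_{\ell}\Z_{q_\ell}$ determine all sent and received symbols through
\begin{equation}
X_e=F_e(\tilde X_{\In(e)})\quad(e\in E),\qquad
\tilde X_\ell=X_\ell+\varepsilon_\ell\quad(\ell\in L).
\label{eq:run}
\end{equation}

An \emph{error specification} $\mathcal{A}$ gives, for every $j\in E\cup T$, a monotone circuit $C_j$ whose inputs are the statements ``$\ell$ is error-free.'' Let $\mathcal{A}_j$ consist of the sets $B\subseteq L$ for which $C_j$ accepts when exactly the locations in $B$ are erroneous. This family contains $\emptyset$ and is closed under taking subsets. The circuits count toward the size of the instance.

\begin{definition}
An $(\mathcal{A},\mathbb{G})$-NCLE consists of encoding functions $F_e$ and decoding functions $D_t$ such that, for every message vector,
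\begin{enumerate}
\item $X_e$ equals its value at $\varepsilon=0$ whenever $\supp(\varepsilon)\in\mathcal{A}_e$;
\item $D_t(\tilde X_{\In(t)})=X_{\mathcal{F}(t)}$ whenever $\supp(\varepsilon)\in\mathcal{A}_t$.
\end{enumerate}
\end{definition}

The following models are special cases.
\begin{enumerate}
\item Error-free network coding has $\mathcal{A}_j=\{\emptyset\}$ for all $j$.
\item The $(\bm{\delta},\mathbb{G})$-NCLE of \cite{KN2} has $\mathcal{A}_j=\{B\subseteq\In(j):|B|\le\delta_j\}$. Indeed, by acyclicity an error on one input of a node cannot change another input of that node.
\item Correction of $\delta$ propagating errors \cite{YC} has $\mathcal{A}_e=\{\emptyset\}$ and $\mathcal{A}_t=\{B\subseteq E:|B|\le\delta\}$.
\item For $\delta$ adversarial nodes, $\mathcal{A}_e=\{\emptyset\}$ and $\mathcal{A}_t$ consists of the link sets with at most $\delta$ distinct tails.
\end{enumerate}
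All of these have polynomial-size circuits, because a threshold function of $k$ inputs has a monotone circuit with $O(k^2)$ gates. An explicit list of maximal error sets also gives a circuit, namely an OR of ANDs.

\subsection{Index Codes With Side Information Errors}

A sender holds $\hat X=(\hat X_1,\ldots,\hat X_n)$. A side information graph $\mathcal{G}$ records, for each receiver $R_i$, the set $f(i)$ of wanted messages and the disjoint set $\mathcal{X}_i$ of known messages.

\begin{definition}[\cite{KN1,KN2}]
A $(\bm{\delta}_s,\mathcal{G})$-ICSIE consists of an encoder $\hat F$ and decoders $\hat D_i$ such that $\hat D_i(\hat F(\hat X),Y)=\hat X_{f(i)}$ for every $\hat X$ and every $Y$ differing from $\hat X_{\mathcal{X}_i}$ in at most $\delta_s^{(i)}$ positions.
\end{definition}

The code has $M$ codewords if $\hat F$ maps into a set of size $M$. For a common alphabet size $q$, codelength $N$ means $M=q^N$. The code is \emph{conventional} if $\bm{\delta}_s=\bm{0}$. The instance is \emph{unicast} if the receivers are $R_1,\ldots,R_n$ and $f(i)=\{i\}$.

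\subsection{Dependency Systems}

\begin{definition}
A \emph{system} consists of a finite set $W$ of variables, a subset $\Phi\subseteq W$ of free variables, and a finite set $\Sigma$ of dependencies $U\to w$ with $U\subseteq W$ and $w\in W$. Given sizes $q_w\ge1$, a \emph{point} is an assignment of values to the free variables. A \emph{solution} assigns to each $w$ a function from points to $\Z_{q_w}$, which is the coordinate function if $w$ is free. For each dependency $U\to w$, any two points that agree on $U$ must agree on $w$.
\end{definition}

We write $U\to U'$ for the dependencies $U\to w$ with $w\in U'$. Dependencies concern only level sets, so they survive relabeling the alphabet of any variable.

We also use \emph{conditional} dependencies $U\xrightarrow{C}w$. Here $C$ is a monotone circuit whose inputs are statements ``$s=0$'' about certain free variables, called \emph{tested} variables. Agreement is then required only for pairs of points that both satisfy $C$. A system with no conditional dependencies is \emph{plain}.

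The next construction imposes addition. Take finitely many letters, some of which are declared free. Each letter has a \emph{scope}, which is a set of free letters, and the scope of a free letter consists of that letter alone. The scope of a polynomial, over $\Z$ or $\mathbb{F}_p$, is the union of the scopes of the letters occurring in it.

Let $\mathcal{P}$ be a finite set of polynomials containing $0$, all free letters, and the sum $x_1+x_2$ of two distinct free letters. Adjoin new free letters $r,r'$ and form the sumsets $\mathcal{P}'=\mathcal{P}+\{0,r'\}$ and $\mathcal{P}''=\mathcal{P}'+\{0,r\}$. The plain system $\mathrm{Add}(\mathcal{P})$ has a variable $[f]$ for each $f\in\mathcal{P}''$, and its free variables are the free letters. Its dependencies are as follows.
\begin{itemize}
\item[(A1)] The scope of $f$ determines $[f]$.
\item[(A2)] If $f,g,f+g\in\mathcal{P}''$, any two of $[f],[g],[f+g]$ determine the third.
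\end{itemize}
We need the following form of the group labeling argument of \cite{Matus,DFZ,Li2}.

\begin{lemma}\label{lem:add}
Consider a solution of $\mathrm{Add}(\mathcal{P})$ in which all sizes equal $q$. The alphabets of the free letters can be identified with an abelian group $A$ of order $q$ so that there are $A$-valued functions $\val{f}$, $f\in\mathcal{P}$, with these properties:
\begin{enumerate}
\item $\val{f}$ has the same level sets as $[f]$ and vanishes at the origin;
\item $\val{\xi}$ is the coordinate $\xi$ for each free letter $\xi\in\mathcal{P}$;
\item $\val{f+g}=\val{f}+\val{g}$ whenever $f,g,f+g\in\mathcal{P}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\omega$ denote the values of all free letters except $r$. For $f\in\mathcal{P}'$, (A1) and (A2) show that $r\mapsto[f+r](\omega,r)$ is a permutation $\sigma_f(\omega)$. Put $\pi_f(\omega)=\sigma_f(0)^{-1}\sigma_f(\omega)$. By (A2), $\pi_f(\omega)=\pi_f(\omega')$ if $\omega,\omega'$ agree on $[f]$, and otherwise these two permutations differ at every argument.

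For $f,g,f+g\in\mathcal{P}'$, we claim that
\begin{equation}
\pi_{f+g}\pi_f^{-1}\ \text{is a function of }[g].
\label{eq:quot}
\end{equation}
Suppose that $\omega,\omega'$ agree on $[g]$, and take any symbol $a$. The points $(\omega,\pi_f(\omega)^{-1}a)$ and $(\omega',\pi_f(\omega')^{-1}a)$ agree on $[f+r]$ and $[g]$. Hence they agree on $[f+g+r]$, which proves \eqref{eq:quot}.

Suppose also that $f$ and $g$ have disjoint scopes. Obtain $\omega'$ from $\omega$ by setting the scope of $f$ to zero. Then \eqref{eq:quot} gives $\pi_{f+g}(\omega)\pi_f(\omega)^{-1}=\pi_{f+g}(\omega')$. Exchanging $f$ and $g$ in \eqref{eq:quot} and comparing $\omega'$ with the origin gives $\pi_{f+g}(\omega')=\pi_g(\omega')=\pi_g(\omega)$. Using symmetry, we obtain
\begin{equation}
\pi_{f+g}=\pi_g\pi_f=\pi_f\pi_g .
\label{eq:comm}
\end{equation}

For $\xi\in\{x_1,x_2,r'\}$, let $A_\xi$ be the set of values of $\pi_\xi$. It consists of $q$ permutations that pairwise differ everywhere, so it sends any given symbol to all $q$ symbols. A permutation commuting with all of $A_\xi$ is therefore determined by one of its values, and the centralizer of $A_\xi$ has at most $q$ elements. By \eqref{eq:comm}, this centralizer equals each of the other two sets. Thus the three sets coincide and form an abelian group $A$ that is its own centralizer. We write it additively.

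For $f\in\mathcal{P}$, equation \eqref{eq:comm} with $g=r'$ shows that $\pi_f$ takes values in $A$ and that $\pi_{f+r'}=\pi_f+\pi_{r'}$. Set $\val{f}=\pi_f$, and identify the alphabet of each free letter $\xi\ne r$ with $A$ through $\pi_\xi$. This gives 1) and 2). Finally, \eqref{eq:quot} for $f$ and $g+r'$ says that $\val{f+g}+r'-\val{f}$ is a function of $\val{g}+r'$. Setting all other free letters to zero shows that this function is the identity, which gives 3).
\end{IEEEproof}

\begin{lemma}\label{lem:char}
For $p\in\{2,3\}$ there is a plain system $\mathcal{D}_p$ with four free variables that is solvable with common size $n\ge1$ if and only if $n=p^k$ for some $k\ge0$.
\end{lemma}

\begin{IEEEproof}
Take $\mathcal{D}_p=\mathrm{Add}(\{ax_1+bx_2:a,b\in\mathbb{F}_p\})$. Evaluating the linear forms on $\mathbb{F}_p^k$ gives a solution. Conversely, Lemma~\ref{lem:add} gives $p\val{x_1}=\val{0}=0$, so $pA=0$ and $|A|$ is a power of $p$.
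\end{IEEEproof}

\section{Equivalences Between Network Codes With Link Errors and Error-Free Index Codes}\label{sec:equ}

We will treat errors as additional free variables. Decoding is then required only when suitable error variables are zero, which is a conditional dependency. A plain system has no distinguished zero symbol, so we first show how to force one.

\subsection{A Zero Test for All Alphabets}

\begin{lemma}\label{lem:zero}
There is a fixed plain system $\mathcal{T}$ with distinguished free variables $v,x_1$ and a variable $u$ such that the following hold for every common size $q\ge2$.
\begin{enumerate}
\item There is a solution in which $u=0$ if $v=0$, and $u=x_1$ otherwise.
\item In every solution, $u$ is a function of $(v,x_1)$, and there is a value $v_0$ for which $u(v_0,\cdot)$ is constant.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{Construction.} The \emph{basic letters} are:
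\begin{itemize}
\item free letters $x_1,x_2,x_3,x_4,v$;
\item a letter $\nu$ with scope $\{v\}$;
\item for each $j\le4$, three letters with scope $\{x_j\}$, called \emph{flags};
\item for each non-free variable $w$ of $\mathcal{D}_2$ or $\mathcal{D}_3$, a separate letter $\kappa_w$ with scope $\{x_1,\ldots,x_4\}$.
\end{itemize}
If $w$ is the $j$th free variable of $\mathcal{D}_p$, then $\kappa_w$ denotes $x_j$. Take two more free letters $y,z$. Polynomials have integer coefficients, and products are reduced by $\beta^2=\beta$ for every flag $\beta$.

Let $\mathcal{Q}$ consist of $0$, the basic letters, and all sums and products of two basic letters. Put $\mathcal{Q}_y=\mathcal{Q}+\{0,y\}$, $\mathcal{Q}_z=\mathcal{Q}+\{0,z\}$, and
\[
\mathcal{P}=\mathcal{Q}_y\cup\mathcal{Q}_z\cup\{gh:g\in\mathcal{Q}_y,\ h\in\mathcal{Q}_z\}.
\]
Let $B=\{[v]\}\cup\{[\beta v]:\beta\text{ a flag}\}$. The system $\mathcal{T}$ is $\mathrm{Add}(\mathcal{P})$ together with
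\begin{itemize}
\item[(T1)] $\{[g],[h]\}\to[gh]$ for $g\in\mathcal{Q}_y$ and $h\in\mathcal{Q}_z$;
\item[(T2)] $B\cup\{[\nu\kappa_{w'}]:w'\in U\}\to[\nu\kappa_w]$ for each dependency $U\to w$ of $\mathcal{D}_2$ or $\mathcal{D}_3$.
\end{itemize}
Set $u=[\nu x_1]$. Nothing in this construction depends on $q$.

\emph{Proof of 1).} Let $n_p$ be the largest power of $p$ not exceeding $q$, and fix a solution of $\mathcal{D}_p$ of size $n_p$. For non-free $w$, let $\kappa_w$ be the value of $w$ at $(x_j\bmod n_p)_{j\le4}$. Let $\nu$ be the indicator of $v\ne0$. Let the flags of $x_j$ be the indicators of $x_j\ge n_2$, $x_j\ge n_3$, and $x_j\ge2n_3$. Since $q<pn_p$, these flags and $x_j\bmod n_p$ determine $x_j$, for either $p$.

Evaluate all polynomials in the ring $\Z_q$. Then (A1), (A2), and (T1) hold. Consider two points that agree on the left side of (T2). If $v=0$, the right side is zero at both. If $v\ne0$, they agree on all flags and on $\kappa_{w'}$ for $w'\in U$. Their reductions modulo $n_p$ therefore agree on $U$, and hence on $w$. So they agree on $\kappa_w$, where the flags are used if $w$ is free. This proves (T2).

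\emph{Proof of 2).} Take any solution and apply Lemma~\ref{lem:add}. By (A1), $u$ is a function of $(v,x_1)$. We will find a value $v_0$ at which $B$ carries no information. What remains visible there will solve both $\mathcal{D}_2$ and $\mathcal{D}_3$.

\emph{Step 1: A product formula.} Write $\omega=(x_1,\ldots,x_4,v)\in A^5$. For $g,h\in\mathcal{Q}$, define
\[
m(y,z)=\val{yz},\qquad \lambda_g(z)=\val{gz}(0,z),\qquad \rho_h(y)=\val{yh}(0,y),
\]
where the argument $0$ stands for $\omega=0$. All three functions vanish at the origin. Put $a=\val{g}(\omega)$ and $b=\val{h}(\omega)$. The points $(\omega,y,z)$ and $(0,y+a,z+b)$ agree on $[g+y]$ and $[h+z]$, so by (T1) they agree on $[(g+y)(h+z)]$. We may expand this product by Lemma~\ref{lem:add}, since $g(h+z)$, $y(h+z)$, and their four summands lie in $\mathcal{P}$. The result is
\begin{multline}
\val{gh}(\omega)+\val{gz}(\omega,z)+\val{yh}(\omega,y)+m(y,z)\\
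=\lambda_g(z+b)+\rho_h(y+a)+m(y+a,z+b).
\label{eq:mask}
\end{multline}
The cases $h=0$ and $g=0$ read
\begin{align}
\val{gz}(\omega,z)&=\lambda_g(z)+m(y+a,z)-m(y,z),\label{eq:left}\\
\val{yh}(\omega,y)&=\rho_h(y)+m(y,z+b)-m(y,z).\label{eq:right}
\end{align}
For $g=x_1$ the value $a$ is arbitrary, and \eqref{eq:left} shows that $m(y+a,z)-m(y,z)$ does not depend on $y$. Thus $a\mapsto m(a,z)-m(0,z)$ is additive. Equation \eqref{eq:right} gives the same conclusion in the second argument. Consequently
\[
ab:=m(a,b)-m(a,0)-m(0,b)
\]
is a product on $A$ that is additive in each argument. Setting $y=z=0$ in \eqref{eq:mask}--\eqref{eq:right} yields
\begin{equation}
\val{gh}=\val{g}\val{h}+\lambda_g(\val{h})+\rho_h(\val{g})\qquad(g,h\in\mathcal{Q}).
\label{eq:prod}
\end{equation}

\emph{Step 2: The ring laws.} Let $g$ be a basic letter whose scope has one element. Choose distinct $x,x'\in\{x_1,\ldots,x_4\}$ outside that scope, and denote their values by $b,c$. At points where the scope of $g$ is zero, $\val{g}=0$, and \eqref{eq:prod} applied in both orders gives
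\begin{equation}
\val{gh}=\lambda_g(\val{h})=\rho_g(\val{h})\qquad(h\in\mathcal{Q}).
\label{eq:base}
\end{equation}
Taking $h=x$ shows that $\lambda_g=\rho_g$. Taking $h=x$, $x'$, and $x+x'$ shows that $\lambda_g$ is additive. If $g=\beta$ is a flag, taking $h=\beta x$ and using $\beta^2x=\beta x$ gives $\lambda_\beta\circ\lambda_\beta=\lambda_\beta$.

Since $\lambda_x=\rho_x$ and $\lambda_{x'}=\rho_{x'}$, comparing \eqref{eq:prod} for $xx'$ and $x'x$ gives $bc=cb$.

At an arbitrary point put $a=\val{g}$ and
\[
P=\val{xx'}=bc+\lambda_x(c)+\rho_{x'}(b),\qquad Q=\val{gx}=ab+\lambda_g(b)+\rho_x(a).
\]
Applying \eqref{eq:prod} to both sides of $g(xx')=(gx)x'$ gives
\begin{equation}
aP+\lambda_g(P)+\rho_{xx'}(a)=Qc+\lambda_{gx}(c)+\rho_{x'}(Q).
\label{eq:assoc}
\end{equation}
For $g=x_1$, the values $a,b,c$ are arbitrary. Take the alternating sum of \eqref{eq:assoc} over the eight ways of replacing some of them by zero. Every term that omits one of $a,b,c$ cancels, and we are left with $a(bc)=(ab)c$. Hence $A$ is a commutative ring, possibly without an identity. For general $g$ as above, set the scope of $g$ to zero, so that $a=0$. The alternating sum in $b,c$ then gives
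\begin{equation}
\lambda_g(bc)=\lambda_g(b)c\qquad(b,c\in A).
\label{eq:mult}
\end{equation}

\emph{Step 3: Hiding the flags.} Let $d$ be any value of $\val{\beta}$ for a flag $\beta$. From $\beta^2=\beta$ and \eqref{eq:prod} we get $d=d^2+2\lambda_\beta(d)$. Put $\mu=\mathrm{id}-2\lambda_\beta$, so that $\mu(d)=d^2$. By Step~2, $\mu\circ\mu=\mathrm{id}$ and $\mu(bc)=\mu(b)c$. Therefore
\[
d=\mu(d^2)=\mu(d)d=d^3 .
\]
So multiplication by $d^2$ fixes $d$. For $\iota,\iota'\in A$, multiplication by $\iota+\iota'-\iota\iota'$ fixes every element fixed by $\iota$ or by $\iota'$. Since $A$ is finite, there is thus a single $\iota\in A$ with $\iota d=d$ for all values $d$ of all the functions $\val{\beta}$.

Set $v_0=-\lambda_v(\iota)$. By \eqref{eq:mult}, $dv_0=-\lambda_v(\iota d)=-\lambda_v(d)$ for each such $d$. On the slice $v=v_0$, formula \eqref{eq:prod} now gives
\[
\val{\beta v}=dv_0+\lambda_\beta(v_0)+\lambda_v(d)=\lambda_\beta(v_0).
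\]
Every variable in $B$ is therefore constant on this slice.

\emph{Step 4: Hiding the input.} On the same slice, $\val{\nu}$ is a constant $a_0$. Define $\theta:A\to A$ by $\theta(b)=a_0b+\lambda_\nu(b)$. By \eqref{eq:prod}, $\val{\nu\kappa_w}$ differs from $\theta(\val{\kappa_w})$ by a constant on the slice. Hence (T2) and Step~3 show that the functions $\theta(\val{\kappa_w})$ satisfy all dependencies of $\mathcal{D}_p$.

In particular, by the dependencies (A1) of $\mathcal{D}_p$, they are functions of $(\theta(x_1),\ldots,\theta(x_4))$. This tuple ranges over all of $\theta(A)^4$, and every function takes values in $\theta(A)$. We have obtained a solution of $\mathcal{D}_p$ of size $|\theta(A)|$, for both $p=2$ and $p=3$. Lemma~\ref{lem:char} forces $|\theta(A)|=1$. Thus $u=[\nu x_1]$ is constant on the slice.
\end{IEEEproof}

The zero test allows all conditions to be removed.

\begin{lemma}\label{lem:elim}
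From a system $\mathcal{D}$ with conditional dependencies one can construct in polynomial time a plain system $\mathcal{D}'$, containing the variables of $\mathcal{D}$, with the following property. Let $q\ge2$. Suppose that the tested variables have size $q$ and all free variables have size at most $q$, and give every new variable size $q$. Then $\mathcal{D}$ is solvable if and only if $\mathcal{D}'$ is solvable.
\end{lemma}

\begin{IEEEproof}
A dependency conditioned on the constant $1$ is treated as plain. Let $\Phi$ be the set of free variables of $\mathcal{D}$, and let $x$ denote a point of $\mathcal{D}$. For each input or gate $g$ of each remaining circuit, let $\Gamma_g$ be the set of $x$ at which $g$ is true. Every $\Gamma_g$ contains $x=0$.

Keep the plain dependencies of $\mathcal{D}$ and add a free variable $\zeta$. For each tested $s$, add a copy of $\mathcal{T}$ with $v=s$, $x_1=\zeta$, and all other variables new. Call its distinguished variable $u_s$. For each $s\in\Phi$, add a non-free variable $k_s$ with $\{s,\zeta\}\to k_s$ and $\{s,k_s\}\to\zeta$. For each $g$, add a tuple $H_g$ of $|\Phi|$ non-free variables with $\Phi\to H_g$ and the following dependencies.
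\begin{enumerate}
\item If $g$ is the input ``$s=0$,'' impose $(\Phi\setminus\{s'\})\cup\{u_s,k_{s'}\}\to H_g$ for every $s'\in\Phi\setminus\{s\}$.
\item If $g=g_1\vee g_2$, impose $H_{g_1}\to H_g$ and $H_{g_2}\to H_g$.
\item If $g=g_1\wedge g_2$, impose $H_{g_1}\cup H_{g_2}\to H_g$.
\item Replace each $U\xrightarrow{C}w$ by $U\cup H_g\to w$, where $g$ is the output of $C$.
\end{enumerate}
Since $\mathcal{T}$ is fixed, this takes polynomial time.

Necessity: Extend a solution of $\mathcal{D}$ by using Lemma~\ref{lem:zero}.1) in each copy of $\mathcal{T}$ and setting $k_s=x_s+\zeta$ in $\Z_q$. Set $H_g=0$ if $x\in\Gamma_g$, and $H_g=x$ otherwise. As $0\in\Gamma_g$, two points agree on $H_g$ exactly when they have the same $x$ or both have $x\in\Gamma_g$. This verifies 2), 3), and 4). In 1), the two points agree on $s$. If $x_s=0$, both lie in $\Gamma_g$. Otherwise $u_s=\zeta$, so $k_{s'}$ determines $x_{s'}$ and the points have the same $x$.

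Sufficiency: Take a solution of $\mathcal{D}'$. By (A1), the variables in a copy of $\mathcal{T}$ depend only on the free variables of that copy, so they form a solution of $\mathcal{T}$. By Lemma~\ref{lem:zero}.2), we can relabel each tested $s$ so that $u_s$ is constant when $x_s=0$.

We show by induction on the circuit that $H_g$, which is a function of $x$, is constant on $\Gamma_g$. Let $g$ be the input ``$s=0$,'' and let $x,x'\in\Gamma_g$ differ only in coordinate $s'$. For each value of $s'$, the variable $k_{s'}$ is a permutation of $\zeta$. We can therefore choose values of $\zeta$ for $x$ and $x'$ that make $k_{s'}$ agree. The variable $u_s$ also agrees, and 1) gives $H_g(x)=H_g(x')$. Changing one coordinate at a time proves the claim for inputs. For an AND gate it follows from 3). For an OR gate, 2) makes $H_g$ constant on each of $\Gamma_{g_1}$ and $\Gamma_{g_2}$, and these sets share the origin.

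Now fix all new free variables. By 4), the resulting functions of $x$ satisfy every conditional dependency of $\mathcal{D}$, and they still satisfy the plain ones.
\end{IEEEproof}

\subsection{Equivalence for a Given Network Coding Instance}

Let $\bar q$ be the least common multiple of the $q_\ell$. We associate with $(\mathcal{A},\mathbb{G})$ a system $\mathcal{D}(\mathcal{A},\mathbb{G})$. For each $\ell\in L$ it has variables $Y_\ell,\tilde Y_\ell$ of size $q_\ell$, a variable $Z_\ell$ of size $\bar q$, and a variable $O_\ell$ of size $\bar q/q_\ell$. The free variables are the $Y_s$ for $s\in S$ and all the $Z_\ell$. The dependencies are
\begin{itemize}
\item[(N1)] $\tilde Y_{\In(e)}\to Y_e$ for $e\in E$;
\item[(N2)] $\{Y_\ell,Z_\ell\}\to\tilde Y_\ell$, $\{\tilde Y_\ell,Z_\ell\}\to Y_\ell$, and $\{Y_\ell,\tilde Y_\ell,O_\ell\}\to Z_\ell$ for $\ell\in L$;
\item[(N3)] $Y_S\xrightarrow{C_e}Y_e$ for $e\in E$;
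\item[(N4)] $\tilde Y_{\In(t)}\xrightarrow{C_t}Y_s$ for $t\in T$ and $s\in\mathcal{F}(t)$.
\end{itemize}
Here the circuit input ``$\ell$ is error-free'' is read as ``$Z_\ell=0$.''

\begin{lemma}\label{lem:net}
For every choice of the sizes $q_\ell$, an $(\mathcal{A},\mathbb{G})$-NCLE exists if and only if $\mathcal{D}(\mathcal{A},\mathbb{G})$ is solvable.
\end{lemma}

\begin{IEEEproof}
Necessity: Run the NCLE with messages $Y_S$ and errors $\varepsilon_\ell=Z_\ell\bmod q_\ell$. Let $Y_\ell$ and $\tilde Y_\ell$ be the sent and received symbols, and let $O_\ell=\lfloor Z_\ell/q_\ell\rfloor$. Then (N1) and (N2) hold by \eqref{eq:run}. Since $\supp(\varepsilon)\subseteq\supp(Z)$ and each $\mathcal{A}_j$ is closed under subsets, (N3) and (N4) also hold.

Sufficiency: In a solution we can write $Y_e=\phi_e(\tilde Y_{\In(e)})$ and $\tilde Y_\ell=\gamma_\ell(Y_\ell,Z_\ell)$. Order $L$ so that each link $e$ comes after $\In(e)$. Then $Y_\ell$ depends only on $Y_S$ and the earlier error variables. If only $Z_\ell$ varies, $Y_\ell$ stays fixed, and by (N2) the pair $(\tilde Y_\ell,O_\ell)$ takes all of its $\bar q$ possible values. Thus $\gamma_\ell(a,\cdot)$ is onto for every value $a$ attained by $Y_\ell$. Also, (N2) makes $\gamma_s(\cdot,0)$ a permutation for $s\in S$.

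Define $F_e=\gamma_e(\phi_e(\cdot),0)$, and run these functions with arbitrary $X_S$ and $\varepsilon$. Choose $Y_s$ so that $\gamma_s(Y_s,0)=X_s$. We choose the $Z_\ell$ in order so that
\begin{equation}
X_\ell=\gamma_\ell(Y_\ell,0),\qquad \tilde X_\ell=\tilde Y_\ell .
\label{eq:sim}
\end{equation}
For a link, the first equality follows from the second equality at earlier locations. To obtain the second at $\ell$, take $Z_\ell=0$ if $\varepsilon_\ell=0$, and use surjectivity otherwise. Then $\supp(Z)\subseteq\supp(\varepsilon)$.

If $\supp(\varepsilon)\in\mathcal{A}_e$, the points $(Y_S,Z)$ and $(Y_S,0)$ both satisfy $C_e$. By (N3) and \eqref{eq:sim}, $X_e$ has its error-free value. Over all runs with $\supp(\varepsilon)\in\mathcal{A}_t$, (N4) shows that $\tilde X_{\In(t)}$ determines $Y_s$, and hence $X_s$, for each $s\in\mathcal{F}(t)$. This defines $D_t$.
\end{IEEEproof}

Next, let $(W,\Phi,\Sigma)$ be a plain system. Discard the dependencies $U\to w$ with $w\in U$, and let $\Sigma_w$ be the set of remaining dependencies with right side $w$. We build a unicast side information graph $\mathcal{G}$. For each $w\in W$, it has a message $w$, a message $b_w$, and a message $d$ for each $d=(U\to w)\in\Sigma_w$, all of size $q_w$. The side information sets are
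\begin{equation}
\mathcal{X}_{b_w}=\Phi\cup\Sigma_w,\qquad
\mathcal{X}_w=\{b_w\}\cup\Sigma_w,\qquad
\mathcal{X}_d=U\cup\{b_w\}\cup(\Sigma_w\setminus\{d\}).
\label{eq:side}
\end{equation}
Put $K=\Phi\cup\Sigma$, let $I$ be the set of all other messages, and let $M=\prod_{i\in I}q_i$.

We also build a multiple-unicast network $\mathbb{G}'$ with two nodes $i^-,i^+$ for each message $i$. For $i\in K$, the node $i^+$ is the source of a message of size $q_i$, and $i^-$ is its terminal. For $i\in I$, there is a link $i^-\to i^+$ of size $q_i$. For every $i$ and $j\in\mathcal{X}_i$, there is a link $j^+\to i^-$ of size $q_j$. The network is acyclic because $\mathcal{X}_{b_w}\subseteq K$ and $\mathcal{X}_w\subseteq K\cup\{b_w\}$.

\begin{lemma}\label{lem:index}
Every conventional index code for $\mathcal{G}$ needs at least $M$ codewords. Moreover, the following are equivalent: the plain system is solvable; $\mathcal{G}$ has a conventional index code with $M$ codewords; $\mathbb{G}'$ has an error-free network code.
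\end{lemma}

\begin{IEEEproof}
From $\hat X_K$ and the codeword, one can decode all $\hat X_{b_w}$ and then all $\hat X_w$. Thus the encoder is injective in $\hat X_I$ for fixed $\hat X_K$, which proves the bound.

Call functions $(\psi_i)$ a \emph{local scheme} if every $\hat X_K$ has an extension $\hat X$ with $\hat X_i=\psi_i(\hat X_{\mathcal{X}_i})$ for all $i$. By \eqref{eq:side} the extension is unique. A local scheme gives a code for $\mathbb{G}'$ in which $i^-$ applies $\psi_i$ and $i^+$ forwards. Conversely, in a code for $\mathbb{G}'$, every link leaving $j^+$ carries a function of the single symbol available there. Composing these functions with the function at $i^-$ gives a local scheme. It remains to prove three implications.

\emph{Solution to index code.} Let $(X_w)$ be a solution and put $x=\hat X_\Phi$. The sender transmits
\[
\hat X_{b_w}-X_w(x)-\sum_{d\in\Sigma_w}\hat X_d\quad(w\in W),\qquad
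\hat X_w-X_w(x)\quad(w\in W\setminus\Phi),
\]
computed in $\Z_{q_w}$. There are $M$ possible codewords. Receiver $b_w$ decodes from the first expression. Receiver $w$ obtains $X_w(x)$ from the first expression. This equals $\hat X_w$ if $w\in\Phi$, and otherwise the second expression gives $\hat X_w$. Receiver $d=(U\to w)$ obtains $X_U(x)$ from $\hat X_U$ and the second expressions. It then knows $X_w(x)$ and recovers $\hat X_d$ from the first expression.

\emph{Index code to local scheme.} With $M$ codewords, the encoder is bijective in $\hat X_I$ for each $\hat X_K$. Fix any codeword $\sigma$ and set $\psi_i=\hat D_i(\sigma,\cdot)$.

\emph{Local scheme to solution.} Let $X_w(x)$ be the value of $\hat X_w$ in the extension of $\hat X_\Phi=x$, $\hat X_\Sigma=0$. Fix $d=(U\to w)$, and let $\hat X_d$ vary while the other entries of $\hat X_K$ stay fixed. Since $w\notin U$, \eqref{eq:side} shows that $\hat X_U$ remains $X_U(x)$. Hence $\psi_d(X_U(x),\cdot,0)$, as a function of $\hat X_{b_w}$, takes every value in $\Z_{q_w}$ and is a permutation. When $\hat X_d=0$, the symbol $\hat X_{b_w}$ is the unique preimage of $0$, so it is determined by $X_U(x)$. The same is then true of $X_w(x)=\psi_w(\hat X_{b_w},0)$.
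\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Given an acyclic network structure $\mathbb{G}$ and an error specification $\mathcal{A}$ by monotone circuits, one can construct in polynomial time a unicast side information graph $\mathcal{G}$, a set $I$ of its messages, and an acyclic multiple-unicast network $\mathbb{G}'$. Each of their messages and links is marked with one of the expressions $q_\ell$, $\bar q$, $\bar q/q_\ell$. For every choice of integers $q_\ell\ge2$, with $\bar q$ their least common multiple and with sizes given by the marks, the following are equivalent.
\begin{enumerate}
\item An $(\mathcal{A},\mathbb{G})$-NCLE exists.
\item $\mathcal{G}$ has a conventional index code with $\prod_{i\in I}q_i$ codewords.
\item $\mathbb{G}'$ has an error-free network code.
\end{enumerate}
Each kind of code can be converted to the other two. The conversions can be chosen so that passing from an NCLE to an index code and back returns the original encoding functions.
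\end{theorem}

\begin{IEEEproof}
Form $\mathcal{D}(\mathcal{A},\mathbb{G})$. Its tested variables have size $\bar q$, and its free variables have size at most $\bar q$. Apply Lemma~\ref{lem:elim} with $q=\bar q$, and then construction \eqref{eq:side}. Each step takes polynomial time and uses the sizes only as marks. Lemmas~\ref{lem:elim}, \ref{lem:net}, and \ref{lem:index} give the equivalence, and their proofs give the conversions.

Suppose that the index code came from an NCLE. Choosing $\sigma=0$ in Lemma~\ref{lem:index} recovers the solution from which the index code was built. In Lemma~\ref{lem:elim} no relabeling is needed. In Lemma~\ref{lem:net} we have $\gamma_\ell(a,0)=a$ for all attained $a$, and every input of $F_e$ is attained for some error vector. The recovered function is therefore $F_e$.
\end{IEEEproof}

For a common alphabet, as in \cite{KN2}, the theorem takes the following form.

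\begin{corollary}\label{cor:common}
From $(\mathcal{A},\mathbb{G})$ one can construct in polynomial time a unicast side information graph $\mathcal{G}$, an integer $N$, and a multiple-unicast network $\mathbb{G}'$ such that, for every integer $q\ge2$, the following are equivalent over an alphabet of size $q$: an $(\mathcal{A},\mathbb{G})$-NCLE exists; $\mathcal{G}$ has a conventional index code of length $N$; $\mathbb{G}'$ has an error-free network code.
\end{corollary}

\begin{IEEEproof}
If all $q_\ell=q$, then $\bar q=q$. Messages and links marked $\bar q/q_\ell$ have size one and can be deleted. All others have size $q$. Let $N$ be the number of remaining elements of $I$.
\end{IEEEproof}

\begin{example}
Let one message $s$ be sent to a terminal over three parallel links, at most one of which is erroneous. The circuit $C_t$ says that $Z_s=0$ and that at least two of the three link variables $Z_e$ are zero. Lemma~\ref{lem:elim} replaces (N4) by $\tilde Y_{\In(t)}\cup H_g\to Y_s$. For the repetition code, $H_g$ is zero on admissible patterns, where majority decoding works. On all other patterns $H_g$ supplies the message. Conversely, the zero test prevents $H_g$ from supplying anything on admissible patterns, so every solution yields a code correcting one error.
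\end{example}

\subsection{Equivalence for a Given Index Coding Instance}

\begin{theorem}\label{thm:index}
Given $(\bm{\delta}_s,\mathcal{G})$ with $n$ messages and any codelength $N\le n$, one can construct in polynomial time a multiple-unicast network $\mathbb{G}'$, a unicast side information graph $\mathcal{G}'$, and an integer $N'$ such that, for every common alphabet size $q\ge2$, the following are equivalent.
\begin{enumerate}
\item A $(\bm{\delta}_s,\mathcal{G})$-ICSIE of length $N$ exists.
\item $\mathbb{G}'$ has an error-free network code.
\item $\mathcal{G}'$ has a conventional index code of length $N'$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We start from the usual network of an index coding instance \cite{EEL}. Each message has its own source node with a link to a node $a$, and there are $N$ parallel links from $a$ to a node $b$. Each receiver $R_i$ becomes a terminal demanding $f(i)$. It has $N$ links from $b$ and one \emph{side link} from each source in $\mathcal{X}_i$. Its admissible error sets are the sets of at most $\delta_s^{(i)}$ of its side links. Put $\mathcal{A}_e=\{\emptyset\}$ for all links.

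An ICSIE gives an NCLE in which $a$ encodes and the sources and $b$ forward. Conversely, given an NCLE, broadcast the $N$ symbols sent from $a$ to $b$ in the error-free run. Receiver $R_i$ computes from them the symbols on its links from $b$. It applies the encoding function of each side link to the corresponding side information symbol. At most $\delta_s^{(i)}$ of the results are wrong, so the decoder of its terminal succeeds. Corollary~\ref{cor:common} completes the proof.
\end{IEEEproof}

\begin{remark}
The instances in \cite{KN2} are designed to return to their original form when converted back. Our constructions enlarge the instance, and the recovery statement in Theorem~\ref{thm:main} concerns codes only.
\end{remark}

\section{Relationship With Linear Codes}\label{sec:lin}

The conversion in Theorem~\ref{thm:main} is nonlinear even when the NCLE is linear. In the model of \cite{KN2}, linearity can be kept at an exponential cost. By the confusability criterion \cite[Theorem~1]{KN2}, a receiver tolerating $\delta$ errors may be replaced by one conventional receiver for each way of deleting $\min(2\delta,|\mathcal{X}_i|)$ side information symbols. We show that linearity and polynomial time are incompatible under a standard assumption.

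We use Vardy's theorem \cite{Vardy}: given a binary parity-check matrix and a positive integer $\delta$, it is NP-complete to decide whether the code contains a nonzero word of weight at most $\delta$.

\begin{proposition}\label{prop:linear}
Suppose that a polynomial-time algorithm maps each instance $(\bm{\delta},\mathbb{G})$ of \cite{KN2} to a conventional index coding instance and a codelength, so that the first has a binary scalar linear code if and only if the second does. Then $\mathrm{NP}=\mathrm{coNP}$.
\end{proposition}

\begin{IEEEproof}
Take an instance of Vardy's problem. The zero code can be recognized directly, so assume that the code is nonzero, with minimum distance $d$. Compute a generator matrix with independent rows and delete its zero columns. Let $J_j$ be the support of column $j$.

Create a source node with a message $X_i$ for each row $i$. For each column $j$, create a node $a_j$ with links from the sources in $J_j$, and one link from $a_j$ to a node $b_j$. For each $i\in J_j$, add a terminal that demands $X_i$ and has links from $b_j$ and from the sources in $J_j\setminus\{i\}$. Finally, add a terminal that demands all messages, has two links from every $b_j$, and must tolerate $\delta$ errors. All other error resistance capabilities are zero.

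In a binary linear code, the first family of terminals forces the link from $a_j$ to $b_j$ to carry $\sum_{i\in J_j}X_i$. Each link leaving $b_j$ carries this sum or zero. The minimum distance between the words that the last terminal sees for distinct message vectors is thus at most $2d$. It equals $2d$ when the sources and all $b_j$ forward, and this choice also satisfies the other terminals. Hence a linear NCLE exists exactly when $2d\ge2\delta+1$, that is, when $d>\delta$. Deciding its existence is therefore coNP-hard.

The existence of a binary linear conventional index code of a given length is in NP, since a generator matrix can be checked by linear algebra. The assumed algorithm would give $\mathrm{coNP}\subseteq\mathrm{NP}$, and hence equality.
\end{IEEEproof}

\section{Conclusions}\label{sec:con}

For zero-error decoding with general codes, network error correction on acyclic networks reduces in polynomial time to error-free unicast index coding and to error-free multiple-unicast network coding. The admissible error sets may be given by any monotone circuits, errors may propagate, and one construction serves all alphabet sizes. Index coding with side information errors reduces in the same way at every codelength. A polynomial-time reduction to error-free index coding cannot also preserve binary scalar linear solvability unless $\mathrm{NP}=\mathrm{coNP}$.

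The equivalences hold exactly at each block length. The zero test relies on exact alphabet sizes and exact decoding, so we make no claim about vanishing error or about rates that are only approached in the limit.

\begin{thebibliography}{99}
\bibitem{ACLY} R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.
\bibitem{YC} R. W. Yeung and N. Cai, ``Network error correction,'' Parts I and II, \emph{Commun. Inf. Syst.}, vol. 6, 2006.
\bibitem{KHEA} S. Kim, T. Ho, M. Effros, and A. S. Avestimehr, ``Network error correction with unequal link capacities,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{KTT} O. Kosut, L. Tong, and D. N. C. Tse, ``Polytope codes against adversaries in networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{HKKR} C. Hojny, A. B. K{\i}l{\i}\c{c}, S. Kurz, and A. Ravagnani, ``Capacity of non-separable networks with restricted adversaries,'' arXiv:2603.08246, 2026.
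\bibitem{BK} Y. Birk and T. Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.
\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{KN1} J.-W. Kim and J.-S. No, ``Index coding with erroneous side information,'' arXiv:1703.09361, 2017.
\bibitem{ESG} S. El Rouayheb, A. Sprintson, and C. Georghiades, ``On the relation between the index coding and the network coding problems,'' arXiv:0802.0179, 2008.
\bibitem{EEL} M. Effros, S. El Rouayheb, and M. Langberg, ``An equivalence between network coding and index coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{OKVY} L. Ong, J. Kliewer, B. N. Vellambi, and P. L. Yeoh, ``A code equivalence between secure network and index coding,'' arXiv:1804.09888, 2018.
\bibitem{KN2} J.-W. Kim and J.-S. No, ``Equivalences between network codes with link errors and index codes with side information errors,'' arXiv:1705.09429, 2017.
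\bibitem{HHLK} W. Huang, T. Ho, M. Langberg, and J. Kliewer, ``Single-unicast secure network coding and network error correction are as hard as multiple-unicast network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018. See also arXiv:1410.1905.
\bibitem{Li1} C. T. Li, ``The undecidability of network coding with some fixed-size messages and edges,'' arXiv:2109.08991, 2021.
\bibitem{Matus} F. Mat\'u\v{s}, ``Matroid representations by partitions,'' \emph{Discrete Math.}, vol. 203, 1999.
\bibitem{DFZ} R. Dougherty, C. Freiling, and K. Zeger, ``Unachievability of network coding capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{Li2} C. T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{GIKM} Y. Gertner, Y. Ishai, E. Kushilevitz, and T. Malkin, ``Protecting data privacy in private information retrieval schemes,'' \emph{J. Comput. Syst. Sci.}, vol. 60, 2000.
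\bibitem{DZ} R. Dougherty and K. Zeger, ``Nonreversibility and equivalent constructions of multiple-unicast networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{Riis} S. Riis, ``Information flows, graphs and their guessing numbers,'' \emph{Electron. J. Combin.}, vol. 14, 2007.
\bibitem{Vardy} A. Vardy, ``The intractability of computing the minimum distance of a code,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, 1997.
\end{thebibliography}

\end{document}
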